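# CONSTRAINED MARKOV DECISION MODELS WITH SEVERAL DISCOUNT FACTORS: SHORT TIMETABLES AND POLYNOMIAL-TIME APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite Markov decision processes in which the objective and each of $M$ constraints is a sum of discounted rewards with $K$ different discount factors. Optimal policies are known to become stationary, but the time this takes can be exponential in the length of the input.

We prove that every policy can be replaced by a Markov policy which changes its action $O(|A|K/\epsilon^2)$ times in each state, with error at most $\epsilon$ in each normalized discounted occupation measure. Here $|A|$ is the number of actions. The bound does not depend on the number of states, the number of constraints, or the values of the discount factors.

We also give an approximation algorithm whose running time is polynomial in $1/\epsilon$ and in the binary length of the data, including the discount factors. Its policy adds at most $M$ actions by randomization. It meets the constraints and reaches the optimal value up to a relative change $\epsilon$ in the rewards and an exponentially small additive error. For nonnegative objective rewards we obtain an exactly feasible policy within a factor $1-\epsilon$ of optimal in two cases: one constraint with a single discount factor, and any number of positive budgets on nonnegative costs, provided some policy spends at most half of each. Unless P = NP, the running time cannot be made polynomial in $\log(1/\epsilon)$.

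AMS subject classification: Primary: 90C40. Secondary: 68W25.

Key words: Markov decision processes, constraints, multiple time scales, approximation schemes.

## 1. Introduction.

This paper concerns discrete time Markov decision processes (MDPs) with finite state and action sets and $M+1$ weighted discounted criteria. One criterion is maximized and the others are bounded from below. Feinberg and Shwartz (1995) proved that a feasible problem of this kind has an optimal $(M,N)$-policy. This is a Markov policy which adds at most $M$ actions by randomization and is nonrandomized and stationary from epoch $N$ on.

For approximate solution they proposed a linear program (LP) with variables for every epoch up to a horizon of order at least $1/(1-\beta)$, where $\beta$ is the largest discount factor. This LP is exponentially large when $\beta$ is written in binary. The difficulty is greatest in models with widely different time scales, which are a main reason for using several discount factors. It is not even evident that a good Markov policy has a short description.

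We show that this dependence on the horizon can be removed. Call a Markov policy a *$q$-timetable* if, in each state, it randomizes or changes its action at no more than $q$ epochs. We prove the following.

(i) For every policy and horizon $T$, a timetable with $q=O(\log T)$ reproduces all cumulative state-action frequencies up to $T$, apart from a small relative distortion of time and a small remainder. The constant depends only on the accuracy and the number of actions.

(ii) For any $K$ discount factors, $q=O(|A|K/\epsilon^2)$ suffices to reproduce all normalized discounted criteria within $\epsilon$.

(iii) A timetable which is an $(M,N)$-policy, and is approximately feasible and optimal in the sense of *relative* error $\epsilon$, can be computed in time polynomial in the input length and $1/\epsilon$. The precise guarantee is (2.4)–(2.5).

With one discount factor, the constrained problem is an LP of polynomial size; Kallenberg (1983). For a fixed number of criteria, its Pareto set can be approximated in polynomial time; Chatterjee, Majumdar and Henzinger (2006). Feinberg and Shwartz (1996) bounded the number of actions added by nonstationarity in that case. For average rewards, randomization was replaced by time sharing by Ross (1989) and by Altman and Shwartz (1993).

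With several discount factors, Feinberg and Shwartz (1994, 1999) gave finite algorithms for the unconstrained problem and for a problem with two factors and one constraint. Chatterjee, Forejt and Wojtczak (2013) showed that feasibility is decidable. Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi (2026) solve the unconstrained problem exactly in polynomial time when $1/(\beta_k/\beta_{k+1}-1)$ is polynomially bounded for consecutive factors $\beta_k>\beta_{k+1}$. This excludes any model with two factors exponentially close to 1. Exact solution of finite horizon MDPs with a binary horizon is EXPTIME-complete; Balaji et al. (2019). We know of no earlier published polynomial-time approximation scheme for weighted discounted criteria with arbitrary binary discount factors.

Two examples explain the form of our results.

**Example 1.1.** A machine has one state and two modes. The first earns 1 per epoch for the objective, with discount factor $1-2/H$. The second earns 1 per epoch for a constraint, with discount factor $1-1/H$ and required level $H/2$. For large $H$, the optimal policy uses the first mode until about epoch $H\ln 2$ and the second mode afterwards. The input has length $O(\log H)$, so $N$ is exponentially large. Yet the policy is specified by one epoch and one probability. We show that comparably short descriptions suffice, approximately, in every finite model.

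**Example 1.2.** Suppose that a constraint bounds the discounted probability of a failure by $10^{-9}$, while a careless policy fails with probability near 1. An error which is a small fraction of the range of this criterion makes the constraint meaningless. Our error is a small fraction of the level $10^{-9}$ itself, and the running time depends on this level only through its number of digits.

The proofs combine three known ideas. Replacing a long period by a sequence of memoryless phases is standard in applied probability; Carr (1998), Asmussen, Avram and Usábel (2002). Giving each state a list of instructions which is consumed by its visitors goes back to Diaconis and Fulton (1991). Our two-index induction is modelled on Crandall and Liggett (1971); Sorin and Vigeral (2016) apply related estimates to value operators of stochastic games. The new step is Lemma 4.1. It applies such an estimate to the forward evolution of cumulative frequencies, and so turns any solution of an LP for the random phases into a Markov policy which uses ordinary time only.

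## 2. The model and overview of the results.

Let $X$ and $A$ be finite sets of states and actions. Let $A(x)\subseteq A$ be the nonempty sets of available actions, $p(y|x,a)$ the transition probabilities, and $\mu$ the initial distribution. Policies may be randomized and history dependent.

Fix discount factors $\beta_1,\dots,\beta_K\in(0,1)$ with maximum $\beta$. Fix rewards $r_{mk}(x,a)$, $m=0,\dots,M$, $k=1,\dots,K$, and let $R=\max\{1,\max|r_{mk}(x,a)|\}$. For a policy $\pi$ define vectors indexed by state-action pairs:

$$z_t^\pi(x,a)=\mathbb P^\pi(x_t=x,a_t=a),\qquad Z_t^\pi=\sum_{s<t}z_s^\pi,\qquad \rho_k^\pi=\sum_{t\ge0}\beta_k^tz_t^\pi .$$

Convex combinations of sequences $z^\pi$ are again generated by policies; Derman and Strauch (1966). We call such policies mixtures. Put

$$V_m(\pi)=\sum_k\langle r_{mk},\rho_k^\pi\rangle,\qquad W_m(\pi)=\sum_k\langle |r_{mk}|,\rho_k^\pi\rangle .$$

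The problem is

$$\text{maximize}\quad V_0(\pi)\tag{2.1}$$

$$\text{subject to}\quad V_m(\pi)\ge c_m,\quad m=1,\dots,M.\tag{2.2}$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities between vectors, and the positive and negative parts $v^\pm$, are coordinatewise. For a vector $Y$ on state-action pairs let

$$\bar Y(x)=\sum_aY(x,a),\qquad (PY)(y)=\sum_{x,a}p(y|x,a)Y(x,a).$$

The map $P$ preserves the sum of the coordinates, and $\|PY\|\le\|Y\|$. Every policy satisfies

$$\bar Z_t^\pi=\mu+PZ_{t-1}^\pi\quad(t\ge1),\qquad \|Z_s^\pi-Z_t^\pi\|=|s-t|.\tag{2.3}$$

A randomized Markov policy has *order $m$* if the number of actions it uses beyond the first, summed over all epochs and states, is at most $m$. If it is also nonrandomized and stationary from epoch $N$ on, it is an *$(m,N)$-policy*.

**Definition 2.1.** A randomized Markov policy is a *$q$-timetable* if each state $x$ has a set of at most $q$ *exceptional epochs*, such that on every interval of epochs avoiding this set the policy uses one fixed action at $x$.

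A timetable is written down by listing, for each state, its exceptional epochs in binary, the distributions used at them, and the actions used on the remaining intervals. A timetable of order $M$ is an $(M,N)$-policy for some $N$.

Sections 3 and 4 contain the basic construction. In section 5 we prove statements (i) and (ii) of the introduction (Theorems 5.1 and 5.2). Sections 6 and 7 lead to the main result, Theorem 7.4. Given $\epsilon,\eta\in(0,1)$, our algorithm either correctly declares (2.2) infeasible, or returns a timetable $\sigma$ of order $M$ with

$$V_m(\sigma)+\epsilon W_m(\sigma)+\eta\ge c_m,\qquad m=1,\dots,M,\tag{2.4}$$

$$V_0(\sigma)+\epsilon W_0(\sigma)+\eta\ge V_0(\pi)\qquad\text{for every feasible }\pi.\tag{2.5}$$

The running time depends on $\eta$ only through its binary length. If the rewards in a criterion have constant sign, then $W_m=|V_m|$, so that $\epsilon$ is a relative error in that criterion. The algorithm may return a policy for a problem which is only nearly feasible.

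Section 8 gives cases of exact feasibility and treats multi-criteria problems. Section 9 proves the hardness result. We have not tried to optimize constants.

## 3. Random clocks.

A *clock* is a sequence of positive integers $h_1,\dots,h_J$. Let $G_1,\dots,G_J$ be independent geometric variables on $\{1,2,\dots\}$ with means $h_j$, and hence with variances $h_j(h_j-1)$. Put

$$\tau_j=G_1+\dots+G_j,\qquad s_j=h_1+\dots+h_j,\qquad \tau_0=s_0=0.$$

By lack of memory, for every function $\varphi$ of at most linear growth,

$$\mathbb E\varphi(\tau_j-1)=(1-h_j^{-1})\,\mathbb E\varphi(\tau_j)+h_j^{-1}\,\mathbb E\varphi(\tau_{j-1}).\tag{3.1}$$

**Definition 3.1.** A *plan* is a sequence $0=Y_0\le Y_1\le\dots\le Y_J$ of vectors on state-action pairs such that

$$\bar Y_j=\mu+P\big((1-h_j^{-1})Y_j+h_j^{-1}Y_{j-1}\big),\qquad j=1,\dots,J.\tag{3.2}$$

Summing (3.2) over the states gives $\|Y_j\|-\|Y_{j-1}\|=h_j$. Thus $\|Y_j\|=s_j$, and the plans form a polytope.

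**Lemma 3.2.** *For every policy $\pi$, the vectors $Y_j=\mathbb EZ^\pi_{\tau_j}$ form a plan, and $\|Y_j-Z_t^\pi\|\le\mathbb E|\tau_j-t|$ for all $j$ and $t$.*

**Proof.** The sequence is nondecreasing. Put $t=\tau_j$ in the first identity of (2.3), take expectations, and use (3.1). This gives (3.2). The inequality follows from the second identity of (2.3) and convexity of the norm. ■

Given an integer $T\ge1$, $\delta\in(0,1/5]$ and $\gamma\in(0,1/2]$, define the *standard clock* by

$$n=\lceil8\delta^{-2}\log_2(1/\gamma)\rceil,\qquad h_j=2^{\lfloor(j-1)/n\rfloor},$$

with $J$ the least index for which $s_J\ge2T$. Since $s_{in}=n(2^i-1)$, we have

$$J\le n\lceil\log_2(T+1)\rceil.\tag{3.3}$$

Put $t_j^-=\lceil(1-2\delta)s_j\rceil$ and $t_j^+=\lfloor(1+2\delta)s_j\rfloor$.

**Lemma 3.3.** *For the standard clock:*

*(i) $\tau_j=s_j=j$ for $j\le n$, and $s_j\le(1+\delta)s_{j-1}$ for $j>n$;*

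*(ii) $s_J\le3T$ and $T\le t_J^-\le t_J^+\le4T$;*

*(iii) $\mathbb E(\tau_j-t_j^+)^+\le\gamma s_j$ and $\mathbb E(t_j^--\tau_j)^+\le\gamma s_j$ for all $j$.*

**Proof.** The first $n$ phases have length 1. For $j>n$ we have $h_j\le2s_{j-1}/n$. This proves (i). It also gives $2T\le s_J\le2.4\,T$, which implies (ii).

Statement (iii) is trivial for $j\le n$. For $j>n$ we have $\delta s_j\ge1$, so $t_j^+\ge(1+\delta)s_j$ and $t_j^-\le(1-\delta)s_j$. We use the usual exponential estimate; cf. Janson (2018). If $|u|h_i\le1/2$, then

$$\mathbb Ee^{uG_i}=\frac1{1+h_i(e^{-u}-1)}\le\frac1{1-uh_i}\le e^{uh_i+u^2h_i^2}.$$

For $u=\pm\delta/(2h_j)$ this gives $\mathbb Ee^{u(\tau_j-s_j)}\le e^{u^2h_js_j}$. Apply the inequality $v^+\le e^{|u|v}/|u|$ to $v=\pm(\tau_j-s_j)-\delta s_j$. We obtain

$$\mathbb Ev^+\le\frac{2h_j}{\delta}\,e^{-\delta^2s_j/(4h_j)}\le\frac{4s_j}{n\delta}\,e^{-\delta^2n/8}\le\gamma s_j.\qquad■$$

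## 4. Timetables.

Fix a clock and a plan $Y$. For each state $x$, cut the half-line $[0,\infty)$ into consecutive segments, closed on the left and open on the right. For $j=1,\dots,J$ in turn, and for each $a\in A(x)$, lay down a segment of length $Y_j(x,a)-Y_{j-1}(x,a)$ and label it $a$. Segments may be empty. Label the remaining unbounded segment with any action in $A(x)$. We call the result the *tape* of $x$. It has at most $|A|J$ cut points.

For $u\in\mathbb R_+^X$, let $F(u)(x,a)$ be the length of the part of $[0,u(x))$ labelled $a$ on the tape of $x$. By construction,

$$F(\bar Y_j)=Y_j,\qquad\|F(u)-F(v)\|=\|u-v\|.\tag{4.1}$$

The next lemma says that a policy which reads its actions from the tapes cannot drift far from the plan. No recurrence or mixing assumption is needed.

**Lemma 4.1.** *Let $\sigma$ be a policy, and suppose that $\|Z_t^\sigma-F(\bar Z_t^\sigma)\|\le\xi$ for all $t\le t^*$. Then*

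$$\|Y_j-Z_t^\sigma\|\le\mathbb E|\tau_j-t|+\xi t,\qquad0\le j\le J,\quad0\le t\le t^*.\tag{4.2}$$

**Proof.** Write $Z=Z^\sigma$. For $t=0$ the left side is $s_j$, and for $j=0$ it is $t$. Hence (4.2) holds in these cases. Let $j,t\ge1$. By (4.1), and then by (2.3) and (3.2),

$$\begin{aligned}\|Y_j-Z_t\|&\le\xi+\|F(\bar Y_j)-F(\bar Z_t)\|=\xi+\|\bar Y_j-\bar Z_t\|\\&\le\xi+(1-h_j^{-1})\|Y_j-Z_{t-1}\|+h_j^{-1}\|Y_{j-1}-Z_{t-1}\|.\end{aligned}$$

By induction on $t$, this is at most

$$\xi t+(1-h_j^{-1})\,\mathbb E|\tau_j-(t-1)|+h_j^{-1}\,\mathbb E|\tau_{j-1}-(t-1)|.$$

By (3.1), the last expression equals $\xi t+\mathbb E|\tau_j-t|$. ■

It is important that no constant factor is lost in (4.2). The coordinates of $Y_j-Z_t^\sigma$ add up to $s_j-t$, and $2\|v^\pm\|=\|v\|\pm\sum v(x,a)$. Therefore (4.2) implies

$$\|(Y_j-Z_t^\sigma)^\pm\|\le\mathbb E(\tau_j-t)^\pm+\xi t/2.\tag{4.3}$$

For the standard clock, the expectation is exponentially small in $\delta^2n$ at $t=t_j^\pm$. This is what will give relative errors.

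**Theorem 4.2.** *For every plan $Y$ there is an $|A|J$-timetable $\sigma$ such that $\|Y_j-Z_t^\sigma\|\le\mathbb E|\tau_j-t|$ for all $j$ and all $t\ge0$.*

**Proof.** Suppose that $\sigma$ has been defined before epoch $t$. By (2.3), this determines $u_t=\bar Z_t^\sigma$ and $u_{t+1}=\bar Z_{t+1}^\sigma$. The interval $[u_t(x),u_{t+1}(x))$ has length $\mathbb P^\sigma(x_t=x)$.

In state $x$ at epoch $t$, let $\sigma$ use the label of a uniformly distributed point of this interval. If the interval is empty, let it use the label of $u_t(x)$. Then $z_t^\sigma=F(u_{t+1})-F(u_t)$. Hence $Z_t^\sigma=F(u_t)$ for all $t$, and Lemma 4.1 applies with $\xi=0$.

Call $t$ exceptional for $x$ if $(u_t(x),u_{t+1}(x)]$ contains a cut point. There are at most $|A|J$ such epochs. During any interval of other epochs, $u_t(x)$ stays in one segment, so the action at $x$ is fixed. ■

The amount of randomization can be reduced without lengthening a timetable. The counting argument is the usual one; cf. Ross (1989) and Feinberg and Shwartz (1995), section 4.

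**Lemma 4.3.** *For every $q$-timetable $\sigma$ there is a $q$-timetable $\sigma'$ of order $M$ with $V_m(\sigma')\ge V_m(\sigma)$ for $m=0,\dots,M$.*

**Proof.** Call $v=(t,x)$ a *node* if $t$ is exceptional for $x$. Consider the Markov policies which agree with $\sigma$ away from the nodes. All of them are $q$-timetables.

The following quantities are the same for all these policies:

- the probability $\alpha(v)$ that $v$ is the first node visited;
- the probability $\alpha(v|v',a)$ that $v$ is the next node visited after action $a$ is used at $v'$;
- the expected contribution $\tilde r_m^0$ to $V_m$ before the first node;
- the expected contribution $\tilde r_m(v,a)$ from the use of $a$ at $v$ until just before the next node, or forever if there is none.

Let $f(v,a)$ be the probability of visiting $v$ and using $a$ there. Then

$$\sum_af(v,a)=\alpha(v)+\sum_{v',a}f(v',a)\,\alpha(v|v',a),\qquad V_m=\tilde r_m^0+\sum_{v,a}f(v,a)\,\tilde r_m(v,a).\tag{4.4}$$

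Transitions between nodes go forward in time. Hence every nonnegative solution $f$ arises from the policy obtained by normalizing $f(v,\cdot)$. At nodes with $f(v,\cdot)=0$ we use a single arbitrary action.

Maximize $V_0$ over these solutions subject to $V_m\ge V_m(\sigma)$, $m=1,\dots,M$, and take an optimal vertex. The columns of its positive variables are linearly independent, and they vanish in the rows of unvisited nodes. The number of positive variables is therefore at most $M$ plus the number of visited nodes. So the corresponding policy has order $M$. ■

## 5. The existence of short timetables.

The first theorem involves neither rewards nor discount factors.

**Theorem 5.1.** *Let $\pi$ be any policy, $T\ge1$ an integer, $\delta\in(0,1/5]$ and $\gamma\in(0,1/2]$. There is a $q$-timetable $\sigma$ with*

$$q=|A|\,\lceil8\delta^{-2}\log_2(1/\gamma)\rceil\,\lceil\log_2(T+1)\rceil$$

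*such that, for every $t\le T$ and $t'=\lfloor(1+9\delta)t\rfloor$,*

$$\|(Z_t^\sigma-Z_{t'}^\pi)^+\|\le4\gamma t,\qquad\|(Z_t^\pi-Z_{t'}^\sigma)^+\|\le4\gamma t.$$

**Proof.** Use the standard clock. Let $Y$ be the plan of $\pi$ from Lemma 3.2, and let $\sigma$ be given by Theorem 4.2. Both policies satisfy (4.2) and (4.3) with $\xi=0$. For $t\le n$ this gives $Z_t^\sigma=Y_t=Z_t^\pi$.

For $t>n$, let $j$ be the least index with $t_j^-\ge t$. Then $j>n$ and $(1-2\delta)s_{j-1}<t$. Since $\delta\le1/5$,

$$s_j\le\frac{1+\delta}{1-2\delta}\,t\le2t,\qquad t_j^+\le\frac{(1+2\delta)(1+\delta)}{1-2\delta}\,t\le(1+9\delta)t.$$

By (4.3) and Lemma 3.3(iii), each of $\|(Z_t^\sigma-Y_j)^+\|$ and $\|(Y_j-Z_{t'}^\pi)^+\|$ is at most $\gamma s_j$. Adding these bounds gives the first inequality. The second is symmetric. ■

For finitely many discount factors, a different clock removes the horizon altogether.

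**Theorem 5.2.** *For every policy $\pi$ and $\epsilon>0$ there is a $q$-timetable $\sigma$ with $q=|A|K\lceil(44/\epsilon)^2\rceil$ such that*

$$(1-\beta_k)\,\|\rho_k^\sigma-\rho_k^\pi\|\le\epsilon,\qquad k=1,\dots,K.$$

**Proof.** Put $n=\lceil(44/\epsilon)^2\rceil$ and $H_k=1/(1-\beta_k)$. Let the clock consist of the $Kn$ numbers $\lceil H_k/i\rceil$, $k\le K$, $i\le n$, in nondecreasing order. Lemma 3.2 and Theorem 4.2 give a $q$-timetable $\sigma$ with

$$\|Z_t^\sigma-Z_t^\pi\|\le2D(t),\qquad D(t)=\min_{0\le j\le J}\mathbb E|\tau_j-t|.$$

Fix $k$ and write $H=H_k$. We claim that for $t\ge1$

$$D(t)\le n^{-1/2}(t+2H)\,e^{t/(2H)}.\tag{5.1}$$

Let $i=\lfloor ne^{-t/H}\rfloor$. If $i=0$, then $e^{t/H}>n$, and (5.1) follows by taking $j=0$.

If $i\ge1$, then $\sum_{l=i}^nH/l>H\ln(n/i)\ge t$. Hence the phases with mean at most $\lceil H/i\rceil$ have total mean greater than $t$. Let $j$ be the largest index with $s_j\le t$. Then $j<J$, and for all $l\le j+1$

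$$h_l-1\le H/i\le\Delta:=2He^{t/H}/n.$$

It follows that $t-s_j\le\min\{t,\Delta\}\le\sqrt{t\Delta}$ and $\operatorname{Var}\tau_j\le t\Delta$. So $D(t)\le2\sqrt{t\Delta}$, and (5.1) follows from $\sqrt{8tH}\le t+2H$.

Finally, $(1-\beta_k)\rho_k=H^{-2}\sum_{t\ge1}\beta_k^{t-1}Z_t$ and $\beta_k^{t-1}\le e^{1-t/H}$. The function $(t+2H)e^{-t/(2H)}$ decreases on $[0,\infty)$ and has integral $8H^2$. Therefore

$$(1-\beta_k)\|\rho_k^\sigma-\rho_k^\pi\|\le16e/\sqrt n\le\epsilon.\qquad■$$

Theorem 5.2 and Lemma 4.3 give the following statement. It applies in particular to an optimal policy of (2.1)–(2.2).

**Corollary 5.3.** *Normalize the criteria so that $\sum_k\max|r_{mk}|/(1-\beta_k)\le1$ for each $m$. For every policy $\pi$ and $\epsilon>0$ there is, for some $N$, an $(M,N)$-policy $\sigma$ which is an $|A|K\lceil(44/\epsilon)^2\rceil$-timetable and satisfies $V_m(\sigma)\ge V_m(\pi)-\epsilon$ for $m=0,\dots,M$.*

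**Example 5.4.** The factors $\log T$ and $K$ are necessary. Take one state and two actions, and let $\pi$ always choose uniformly.

Under the conclusion of Theorem 5.1, the two coordinates of $Z_t^\sigma$ differ by at most $\kappa t$, where $\kappa=9\delta+8\gamma$. Suppose that $\kappa\le1/2$. If one action is used at all epochs $t,\dots,t''-1$, where $t''\le T$, then $t''-t\le\kappa(t+t'')$, and so $t''\le(1+4\kappa)t$. Thus $q=\Omega(\kappa^{-1}\log(\kappa T))$ for large $T$.

For Theorem 5.2, choose the discount factors so far apart that there are $K$ disjoint intervals, the $k$th carrying $0.9$ of the weight $(1-\beta_k)\beta_k^t$. If $\epsilon<0.8$, each interval must contain an exceptional epoch.

We do not know whether the exponents of $\delta$ and $\epsilon$ in the two theorems are best possible.

## 6. A linear program of polynomial size.

From now on all data, and $\epsilon,\eta\in(0,1)$, are rational. Put

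$$\theta=\frac\epsilon3,\qquad\zeta=\frac{\eta}{24KR},\qquad T=\Big\lceil\frac1{1-\beta}\Big\rceil\Big\lceil\log_2\frac1{\zeta(1-\beta)}\Big\rceil,$$

$$\Lambda=\Big\lceil\log_2\frac{23T}{\zeta}\Big\rceil,\qquad\gamma=2^{-\Lambda},\qquad\delta=\frac1{\lceil4\Lambda/\theta\rceil}.$$

Then $\beta^T/(1-\beta)\le\zeta$ and $23\gamma T\le\zeta$. We use the standard clock with these parameters. By (3.3),

$$J=O(\epsilon^{-2}\Lambda^4),\qquad\Lambda=O\Big(\log\frac{2KR}{\eta(1-\beta)}\Big).\tag{6.1}$$

The discount sequences are insensitive to small distortions of time:

$$\beta_k^s\le(1+\theta)\beta_k^t+\gamma\qquad\text{whenever }0\le t\le(1+4\delta)s.\tag{6.2}$$

Indeed, if $\beta_k^s>\gamma$, then $\beta_k^t\ge\beta_k^s\gamma^{4\delta}\ge\beta_k^s2^{-\theta}\ge\beta_k^s/(1+\theta)$.

Let $d_{kj}\ge0$ be a number with $O(\Lambda)$ binary digits which is within $\gamma$ of $\beta_k^{s_{j-1}}$. For a plan $Y$ put

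$$\hat\rho_k(Y)=\sum_{j=1}^Jd_{kj}(Y_j-Y_{j-1}).$$

We say that a policy *follows* $Y$ if it satisfies (4.2) with $\xi=2\gamma$ and $t^*=4T$.

**Lemma 6.1.** *If $\pi$ follows $Y$, then for every $k$*

$$\|(\hat\rho_k(Y)-(1+\theta)\rho_k^\pi)^+\|\le2\zeta,\qquad\|(\rho_k^\pi-(1+\theta)\hat\rho_k(Y))^+\|\le2\zeta.$$

**Proof.** Put $w_j=\beta_k^{s_{j-1}}$ for $j\le J$, and $w_{J+1}=0$. The numbers $w_j-w_{j+1}$ are nonnegative and add up to 1. Define

$$S=\sum_j(w_j-w_{j+1})Y_j,\qquad S_\pm=\sum_j(w_j-w_{j+1})Z^\pi_{t_j^\pm}.$$

Summation by parts gives $\|\hat\rho_k(Y)-S\|\le\gamma s_J\le3\gamma T$. By (4.3) and Lemma 3.3,

$$\|(S-S_+)^+\|\le8\gamma T,\qquad\|(S_--S)^+\|\le8\gamma T.$$

For $t<t_J^+$, the coefficient of $z_t^\pi$ in $S_+$ is $w_j$, where $j$ is the least index with $t_j^+>t$. For larger $t$ it is zero. We check that $t\le(1+4\delta)s_{j-1}$:

- for $j=1$, we have $t=0$;
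- for $2\le j\le n$, we have $t\le j-1+2\delta j\le(1+4\delta)(j-1)$;
- for $j>n$, we have $t\le(1+2\delta)(1+\delta)s_{j-1}$.

Now (6.2) gives $\|(S_+-(1+\theta)\rho_k^\pi)^+\|\le4\gamma T$. So the first norm in the lemma is at most $15\gamma T$.

For $t<T$, the coefficient of $z_t^\pi$ in $S_-$ is $w_j$, where $j$ is the least index with $t_j^->t$. Here $(1-2\delta)s_{j-1}\le t$, so $s_{j-1}\le(1+4\delta)t$. By (6.2), $\beta_k^t\le(1+\theta)w_j+\gamma$. The epochs $t\ge T$ contribute mass at most $\zeta$ to $\rho_k^\pi$. Hence $\|(\rho_k^\pi-(1+\theta)S_-)^+\|\le\gamma T+\zeta$. So the second norm is at most $\gamma T+\zeta+11(1+\theta)\gamma T\le2\zeta$. ■

For a reward function $r$ put $r^{(i)}=(1+\theta)^ir^+-(1+\theta)^{-i}r^-$, and define

$$L_m(Y)=\sum_k\langle r_{mk}^{(1)},\hat\rho_k(Y)\rangle.$$

**Corollary 6.2.** *If $\pi$ follows $Y$, then for $m=0,\dots,M$*

$$V_m(\pi)-\eta/4\le L_m(Y)\le V_m(\pi)+\epsilon W_m(\pi)+\eta/4.$$

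**Proof.** Let $\rho,\rho'$ be the vectors $\rho_k^\pi$ and $\hat\rho_k(Y)$, in either order. Apply one inequality of Lemma 6.1 to $r_{mk}^+$ and the other to $r_{mk}^-$. This gives

$$\langle r_{mk}^{(i)},\rho\rangle\le\langle r_{mk}^{(i+1)},\rho'\rangle+6R\zeta,\qquad i=0,1.$$

Sum over $k$, and use $6KR\zeta=\eta/4$ and $r^{(2)}\le r+\epsilon|r|$. ■

Our LP is

$$\text{maximize }L_0(Y)\text{ over all plans }Y\text{ with }L_m(Y)\ge c_m-\eta/4,\quad m=1,\dots,M.\tag{6.3}$$

It has at most $|X||A|J$ variables.

## 7. Computation of approximately optimal $(M,N)$-policies.

The timetable of Theorem 4.2 extends over exponentially many epochs, and its probabilities may have exponentially many digits. We now show that a close substitute can be computed in polynomial time.

**Lemma 7.1.** *Given a timetable with rational probabilities, the following can be computed within $2^{-b}$ in time polynomial in $b$ and the length of the data: the vectors $Z_t$ for binary $t$, the values $V_m$, and the coefficients of (4.4).*

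**Proof.** For a substochastic matrix $B$, compute $B^t$ and $\Sigma_t=I+B+\dots+B^{t-1}$ along the binary expansion of $t$, using $\Sigma_{s+t}=\Sigma_s+B^s\Sigma_t$. After each operation round down to $b'$ binary digits. All approximations then lie between zero and the true matrices. Each doubling at most doubles the previous error in the maximal row sum norm. It also adds a rounding error and, for $\Sigma_{2t}$, at most $t$ times the error of $B^t$. The final error is thus at most $2^{-b'}$ times a polynomial in $t$ and $|X|$, so $b'=b+O(\log(2t|X|))$ suffices.

Between successive exceptional epochs, taken over all states, the timetable is stationary. Each required quantity is therefore a sum of polynomially many products of polynomially many matrices. All factors are powers of substochastic matrices, except for at most one factor $\Sigma_t$ or $(I-\beta_kB)^{-1}$. For (4.4), one sets to zero the rows at which a node is reached. Such expressions can be evaluated with polynomially many additional digits. ■

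The same repeated squaring computes the numbers $d_{kj}$.

**Lemma 7.2.** *Given a rational plan $Y$, one can compute in polynomial time an $|A|J$-timetable which follows $Y$ and has no exceptional epochs from $4T$ on.*

**Proof.** Put $\xi_0=\gamma/(|X||A|J)$. Keep a pointer to one segment on each tape, initially the first. Let $b(x)\le\infty$ be the right endpoint of the current segment of $x$.

Suppose that the policy has been defined before epoch $t\le4T$, and write $u_s=\bar Z_s$. We maintain two properties:

(a) $u_t(x)\le b(x)+\xi_0$ for all $x$;

(b) each $Z_s$, $s\le t$, is obtained by reading $[0,u_s(x))$ on a modified tape, on which the cut points already passed are moved by at most $\xi_0$, keeping their order, and the current segment is extended to infinity.

Both hold for $t=0$.

Extend the policy tentatively by the stationary policy which uses the current labels. By Lemma 7.1 we can compute, for any $s\le4T$, a dyadic vector $\tilde u_s$ of a fixed polynomial precision which is within $\xi_0$ of $u_s$ in each coordinate. Call $s>t$ *late* if $\tilde u_s(x)>b(x)$ for some $x$. The epoch $t$ itself is not late.

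If $4T$ is not late, keep the stationary policy forever and stop. Properties (a) and (b) then hold at $4T$.

Otherwise, bisection finds $s\in[t,4T)$ such that $s$ is not late and $s+1$ is late. This does not require monotonicity of $\tilde u_s$. Keep the stationary policy at epochs $t,\dots,s-1$. Then $u_s(x)\le b(x)+\xi_0$ for all $x$. At epoch $s$, every state with $\tilde u_{s+1}(x)\le b(x)$ also keeps its action. For any other state put

$$l=\min\{\tilde u_s(x),b(x)\},\qquad l'=\tilde u_{s+1}(x)>b(x).$$

These numbers are within $\xi_0$ of $u_s(x)$ and $u_{s+1}(x)$, respectively. Divide $[l,l')$ at those cut points in it which have not yet been passed. Use the current label and the following labels with probabilities proportional to the lengths of the successive pieces. Advance the pointer to the first segment whose right endpoint is at least $l'$, and declare $s$ exceptional for $x$.

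The vector $u_{s+1}$ does not depend on the decision at epoch $s$. The affine map of $[l,l']$ onto $[u_s(x),u_{s+1}(x)]$ moves each point by at most $\xi_0$. Taking the images of the cut points as their modified positions, we obtain (a) and (b) at $s+1$. Set $t=s+1$ and repeat.

Each repetition advances a pointer. Hence there are at most $|X||A|J$ repetitions, and at most $|A|J$ exceptional epochs for each state. All probabilities have polynomial length.

At termination, (a) and (b) show that the true and modified tapes of $x$ disagree on a subset of $[0,u_{4T}(x))$ of length at most $|A|J\xi_0$. Thus $\|Z_t-F(\bar Z_t)\|\le2\gamma$ for $t\le4T$, and Lemma 4.1 completes the proof. ■

**Algorithm 7.3.** *(Computation of an approximately optimal timetable of order $M$.)*

1. Solve LP (6.3). If it is infeasible, report that (2.2) is infeasible and stop.
2. Apply Lemma 7.2 to an optimal plan $Y$, obtaining a timetable $\sigma^0$.
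3. Form system (4.4) for $\sigma^0$ and the criteria $V_m^\epsilon=V_m+\epsilon W_m$, with coefficients rounded as in the proof below. Find an optimal vertex as in Lemma 4.3 and return the corresponding timetable $\sigma$.

**Theorem 7.4.** *Let the data of (2.1)–(2.2) and the numbers $\epsilon,\eta\in(0,1)$ be rational and written in binary. Algorithm 7.3 runs in deterministic time polynomial in the length of this input and in $1/\epsilon$. It either correctly reports that the problem is infeasible, or returns a timetable which is an $(M,4T)$-policy and satisfies (2.4)–(2.5).*

**Proof.** Every policy follows its plan from Lemma 3.2. By Corollary 6.2, if $\pi$ is feasible, then (6.3) is feasible and its value is at least $V_0(\pi)-\eta/4$. Hence a report of infeasibility is correct. If no such report is made, Corollary 6.2 applied to $\sigma^0$ gives

$$V_m^\epsilon(\sigma^0)\ge c_m-\eta/2\quad(m\ge1),\qquad V_0^\epsilon(\sigma^0)\ge V_0(\pi)-\eta/2$$

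for every feasible $\pi$.

The criteria $V_m^\epsilon$ are weighted discounted criteria with rewards $r_{mk}+\epsilon|r_{mk}|$. Their reward coefficients in (4.4) are bounded by $C=2KR/(1-\beta)$. Let $\nu$ be the number of nodes. Compute all coefficients within $\xi_1$, replacing each probability by a nonnegative lower approximation.

Fix any distributions of actions at the nodes. The rounded system describes the same process, killed with probability at most $\nu\xi_1$ at each of at most $\nu$ moves. So $f$ changes by at most $\nu^3\xi_1$ in norm, and each criterion changes by at most $(\nu^3C+\nu+1)\xi_1$. Choose $\xi_1$ so that this is $\eta/4$.

The argument of Lemma 4.3 applies to the rounded system. It gives a timetable $\sigma$ of order $M$ whose rounded criteria are at least those of $\sigma^0$. Hence $V_m^\epsilon(\sigma)\ge V_m^\epsilon(\sigma^0)-\eta/2$ for all $m$, which proves (2.4)–(2.5).

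By (6.1) and Lemmas 7.1 and 7.2, both LPs have polynomial size and are constructed in polynomial time. Optimal vertices can be found in polynomial time. ■

## 8. Exact feasibility and multi-criteria problems.

In this section $\upsilon$ is the stationary policy which chooses uniformly among the available actions. Its criteria can be computed exactly in polynomial time by solving linear equations. If a criterion with nonnegative rewards vanishes at $\upsilon$, then it vanishes at every policy.

**Theorem 8.1.** *Let the data be rational and let all $r_{0k}\ge0$. Suppose that one of the following holds:*

*(i) for $m=1,\dots,M$ we have $r_{mk}\le0$ and $c_m<0$, and some policy $\pi^0$ satisfies $V_m(\pi^0)\ge c_m/2$ for all these $m$;*

*(ii) $M=1$, the criterion $V_1$ involves only one discount factor, and the problem is feasible.*

*Let $V^*$ be the optimal value. In time polynomial in the input length and $1/\epsilon$, one can compute a timetable $\sigma$ of order $M$ which satisfies (2.2) exactly and has $V_0(\sigma)\ge(1-\epsilon)V^*$.*

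Case (i) includes $M=0$. It also includes all problems with positive budgets on nonnegative costs in which some policy costs nothing. The algorithm need not know $\pi^0$. Case (ii) requires no slack in the constraint.

**Proof.** (i) Put $\lambda=\min\{1,\min_m|c_m|(1-\beta)/(2KR)\}$. The mixture of $\pi^0$ and $\upsilon$ with weight $\lambda$ on $\upsilon$ is feasible. Hence $V^*\ge\omega:=\lambda V_0(\upsilon)$, and $V^*=0$ if $\omega=0$.

Put $\epsilon'=\epsilon/6$. Let $\eta$ be $\epsilon'$ times the least positive number among $1,\omega,|c_1|,\dots,|c_M|$. Apply Theorem 7.4 with accuracies $\epsilon',\eta$ and levels $(1-2\epsilon')c_m$. Any feasible policy, mixed with $\pi^0$ with weight $4\epsilon'$ on $\pi^0$, meets these levels. So the algorithm returns a policy $\sigma$, and

$$(1-\epsilon')V_m(\sigma)\ge(1-2\epsilon')c_m-\eta\ge(1-\epsilon')c_m,\qquad m\ge1,$$

$$(1+\epsilon')V_0(\sigma)\ge(1-4\epsilon')V^*-\eta.$$

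Thus $\sigma$ is feasible. If $V^*>0$, then $\eta\le\epsilon'V^*$, and so $V_0(\sigma)\ge(1-6\epsilon')V^*$. If $V^*=0$, the bound on the objective is trivial.

(ii) Let $V_1$ have reward $r$ and discount factor $\beta_1$. Compute by linear programming the optimal value function $v$ for the criterion $V_1$ alone. The function

$$r'(x,a)=r(x,a)+\beta_1\sum_yp(y|x,a)v(y)-v(x)$$

is nonpositive and vanishes for some action in each state. Telescoping gives $V_1(\pi)=\langle\mu,v\rangle+\langle r',\rho_1^\pi\rangle$. The constraint therefore reads $\langle r',\rho_1^\pi\rangle\ge c'$, where $c'=c_1-\langle\mu,v\rangle\le0$.

If $c'<0$, we are in case (i). If $c'=0$, delete the actions with $r'<0$ and apply case (i) with no constraints. ■

We next approximate the Pareto set in the sense of Papadimitriou and Yannakakis (2000), using their geometric grid.

**Corollary 8.2.** *Fix $M$, and let the data be rational and all rewards nonnegative. In time polynomial in the input length and $1/\epsilon$, one can compute a set of timetables of order $M$ with the following property. For every policy $\pi$, some member $\sigma$ satisfies $V_m(\sigma)\ge(1-\epsilon)V_m(\pi)$ for all $m=0,\dots,M$.*

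**Proof.** Discard the criteria which vanish at $\upsilon$ and renumber the rest. If none remain, any nonrandomized stationary policy will do. Put $\epsilon'=\epsilon/4$, $\omega=\epsilon'\min_mV_m(\upsilon)$ and $\eta=\epsilon'\min\{1,\omega\}$. Run Algorithm 7.3 with accuracies $\epsilon',\eta$ for every choice of levels from the grid

$$\{\omega(1+\epsilon')^i:\ i=0,1,\dots\}\cap[0,KR/(1-\beta)].$$

Given $\pi$, let $\pi'$ be its mixture with $\upsilon$, with weight $\epsilon'$ on $\upsilon$. Then $V_m(\pi')\ge\max\{\omega,(1-\epsilon')V_m(\pi)\}$. Take each $c_m$ to be the largest grid point not exceeding $V_m(\pi')$. For these levels $\pi'$ is feasible, and (2.4)–(2.5) give $V_m(\sigma)\ge(1-\epsilon')^4V_m(\pi)$ for all $m$. ■

## 9. The dependence on the accuracy.

The parameters $\epsilon$ and $\eta$ enter the running time differently, and this cannot be avoided. The encoding by cycles below is due to Stockmeyer and Meyer (1973).

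**Theorem 9.1.** *Unless P = NP, no algorithm returns a timetable satisfying (2.5) in time polynomial in the binary length of the data, $\epsilon$ and $\eta$. This holds even for $M=0$, $K=2$ and nonnegative rewards.*

**Proof.** Take a 3-SAT formula with $\ell$ clauses, each on three distinct variables. Assign the first primes to the variables, and let $Q$ be their product. An integer $s$ encodes the assignment in which a variable is true if and only if its prime divides $s$. Every assignment is encoded by some $s$.

Let $f_C(s)$ be 1 if this assignment satisfies clause $C$, and 0 otherwise. The function $f_C$ has period $Q_C$, the product of the three primes of $C$. Let $f$ be the average of the $f_C$, and let $\bar f$ be its mean over a period. The number $\bar f$ is computable in polynomial time. The maximum of $f$ is 1 if the formula is satisfiable, and at most $1-1/\ell$ otherwise.

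Write $\Delta^2\varphi(s)=\varphi(s+1)-2\varphi(s)+\varphi(s-1)$, and put

$$b_C=2+\Delta^2f_C\in[0,4],\quad H=20\ell Q,\quad\beta_1=1-\frac1H,\quad\beta_2=1-\frac2H,\quad\lambda=(\beta_2/\beta_1)^Q.$$

In the initial state the controller either waits or starts. Starting leads to the state $(C,0)$ for a uniformly random clause $C$. From $(C,i)$ the process moves to $(C,i+1\bmod Q_C)$ under either of two actions, "hold" and "exchange". Exchange pays $\lambda b_C(i)$ with discount factor $\beta_1$, and $4-b_C(i)$ with discount factor $\beta_2$. Every other action pays 4 with discount factor $\beta_2$. The model has polynomially many states.

The total reward is $2H$ plus $b_C(i)g(t)$ for each exchange at $(C,i)$ at epoch $t$, where $g(t)=\lambda\beta_1^t-\beta_2^t$. The function $g$ is negative before $Q$, zero at $Q$, and positive afterwards. If a cycle is entered at epoch $s$, the expected additional reward is therefore at most

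$$\Phi(s)=\sum_{t>Q}\big(2+\Delta^2f(t-s)\big)\,g(t).$$

This bound is attained for $1\le s\le Q$. Since $\Phi$ is nonnegative and has period $Q$, the optimal value is $2H+\max_s\Phi(s)$.

Put $u=g(Q+1)=\beta_2^Q/H\ge0.9/H$. Summing by parts twice gives

$$\Phi(s)=H\beta_2^Q+u\big(f(Q-s)-\bar f\big)+\sum_{t>Q}\big(f(t-s)-\bar f\big)\,\Delta^2g(t).$$

On $t>Q$, the sequence $\Delta^2g$ is the difference of two positive decreasing sequences with first terms $u/H$ and $4u/H$. Partial sums of $f-\bar f$ are at most $Q$ in absolute value. By Abel's inequality, the last sum is at most $5Qu/H=u/(4\ell)$ in absolute value.

Consequently the optimal value differs by at least $u/(4\ell)>4/H^2$ from

$$2H+H\beta_2^Q+u\Big(1-\bar f-\frac1{2\ell}\Big),$$

and it lies above this number if and only if the formula is satisfiable.

Replace $\lambda$ by a number in $[0,1]$ with polynomially many digits which is within $H^{-5}$ of it. This changes the value of any policy by at most $4H^{-4}$. All values are at most $6H$. Hence a timetable satisfying (2.5) with $\epsilon=\eta=H^{-5}$ is within $7H^{-4}$ of optimal. By Lemma 7.1 and repeated squaring, its value and the displayed number can each be computed within $H^{-4}$ in polynomial time. The total error is at most $13H^{-4}<4/H^2$, and $\log H$ is polynomial in the size of the formula. So the supposed algorithm would decide 3-SAT in polynomial time. ■
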